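# The Hardest Library of a Given Entropy in Distributed Caching and Coded Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how compressible a library must be before its correlation is guaranteed to reduce the load of a broadcast caching network. There are $n$ receivers with caches of size $M$ and $m$ uniformly distributed files, whose joint distribution is information stable but otherwise arbitrary. Among libraries whose entropy is at most that of $k>1$ files, the largest optimal peak rate is exactly the smaller of $[k-M]^+$ and the optimal peak rate for $m$ independent files. For the hardest library, therefore, no scheme beats the better of ignoring the correlation and delivering the entire library. A similar formula holds for random demands. We also show that libraries with the same joint entropy rates can have average rates differing by a factor of order $\min\{n,\sqrt m\}$, even when the harder one is given three times the memory. With that allowance, no larger order is possible. The hard library is not memoryless across symbol positions.

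## I. Introduction and Setup

A sender holds $m$ files $W_f\in\mathbb F_2^F$, $f\in\mathcal F=\{1,\dots,m\}$, and reaches $n$ receivers over one error-free broadcast link. Each receiver first fills a cache of $MF$ bits. The receivers then request files independently according to a distribution $\mathbf q$, and one codeword must serve all of them. Each file is a string of fair independent bits, but the files may depend on one another.

This is the setting of Hassanzadeh, Tulino, Llorca and Erkip [1]. Their lower bound depends on the entropy of the library. Their scheme, Comp-CACM, selects reference files (I-files) and compresses the other files (P-files) against them, using pairs that are $\delta$-correlated, meaning $H(W_f,W_{f'})\le(1+\delta)F$. Both bounds see the library only through its joint entropies.

For independent files, coded delivery was introduced in [2], [3], and the optimal peak rate is known within a factor of about two [4]. Work on correlated files has concentrated on memoryless sources. General inner and outer bounds appear in [5]. Near-optimal schemes are known for two files, and for three files and two receivers [6]. Symmetrically overlapping files are treated under uncoded placement in [7]. Closest to our question, scalar linear combinations of $k$ independent files can be delivered at the worst-case load that uncoded placement achieves for the $k$ files themselves [8]. There, compressibility translates fully into a caching gain.

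This paper determines what compressibility alone guarantees.

- Any library can be thinned to entropy about $kF$ without changing what is achievable at rates below $k-M$ (Theorem 1).
- This identifies the hardest library of a given entropy, and gives its rate exactly in terms of the trade-off for independent files (Theorem 2). If $k\ge2$ is an integer, $n\ge k$ and $m\ge k^2$, its peak rate is $k-M$ for $0\le M\le k$. A linear library with the same entropy rates needs at most $(k-M)/M$.
- A variant of Comp-CACM with tripled memory is within a factor $22\min\{n,\sqrt m\}$ of the optimal average rate. No pair of bounds depending only on joint entropy rates can improve this order (Theorem 3).

The converse counts decoders and applies to all schemes, linear or not. The counting principle is Occam's razor [9], also used to construct sparse pseudorandom distributions [10]. That entropies do not determine coding rates goes back to Gács and Körner [11], and Muchnik [12] used counting to construct pairs whose mutual information cannot be extracted. We know of no earlier use of these ideas in caching.

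Sec. II formulates the problem. Sec. III gives the lower bound, and Sec. IV gives the schemes and the matching results. Sec. V contains numerical comparisons and Sec. VI concludes.

## II. Problem Formulation

**Notation:** We write $W_A=(W_f:f\in A)$ and $[x]^+=\max\{x,0\}$. Logarithms are binary. The numbers $m$ and $n$ stay fixed as $F\to\infty$, and $q_f>0$ for all $f$.

**Definition 1.** A *library* $P$ is a sequence of distributions on $(\mathbb F_2^F)^m$, one for each $F$, such that every $W_f$ is uniform and, for every $A\subseteq\mathcal F$,
$$-\tfrac1F\log P(W_A)\to h(A)\quad\text{in probability}$$
for a constant $h(A)$. We call $h$ the *entropy profile* and put $h(f|A)=h(A\cup\{f\})-h(A)$. The library of independent files is denoted by $P_0$.

This convergence is information stability. It implies $H(W_A)/F\to h(A)$, and it is equivalent to the following two conditions holding for every $\epsilon>0$ [13, Ch. 1]:

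- **(S1)** Some sequence of sets of at most $2^{(h(A)+\epsilon)F}$ values of $W_A$ has probability tending to one.
- **(S2)** Every sequence of sets of at most $2^{(h(A)-\epsilon)F}$ values has probability tending to zero.

A caching scheme has three components.

- **Cache Encoder:** Receiver $u$ stores $Z_u$, an arbitrary $\mu$-bit function of the library realization.
- **Multicast Encoder:** For the demand $\mathbf d\in\mathcal F^n$, the sender transmits $X_{\mathbf d}$, an arbitrary $\lambda_{\mathbf d}$-bit function of the realization.
- **Multicast Decoders:** Receiver $u$ outputs $\rho_{u,\mathbf d}(X_{\mathbf d},Z_u)$ as its estimate of $W_{d_u}$.

An error occurs if some receiver is wrong for some demand.

**Definition 2.** A vector $(R_{\mathbf d})$ is *achievable* with memory $M$ if there are schemes with $\mu\le MF+o(F)$, $\lambda_{\mathbf d}\le R_{\mathbf d}F+o(F)$ and vanishing error probability. These vectors form a closed set $\mathcal R_P(M)$. The average and peak rate-memory functions are
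$$R_P(M)=\inf_{\mathcal R_P(M)}\mathbb E\,R_{\mathbf d},\qquad \widehat R_P(M)=\inf_{\mathcal R_P(M)}\max_{\mathbf d}R_{\mathbf d}.$$

Any demand can be served at rate $n$, whatever the caches hold. The criterion in [1] uses variable-length codewords and a worst case over realizations. Appendix D shows that it gives the same average rate for our hard library.

**Definition 3.** Let $\rho$ be a family of decoders for a set $\mathcal D$ of demands. Its *servable set* is
$$\mathcal S(\rho)=\{w:\ \exists z_1,\dots,z_n\ \ \forall\mathbf d\in\mathcal D\ \ \exists x\ \ \forall u,\ \ \rho_{u,\mathbf d}(x,z_u)=w_{d_u}\}.$$

A scheme using these decoders can succeed only on $\mathcal S(\rho)$. Conversely, encoders that search for $z_1,\dots,z_n$ and $x$ serve $\mathcal D$ on all of $\mathcal S(\rho)$. So the encoders need not be counted.

## III. Lower Bound

A decoder reads about $(R_{\mathbf d}+M)F$ bits. If $R_{\mathbf d}+M<k$, its table is too small to be fitted to a random list of $2^{kF}$ realizations.

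**Theorem 1.** *Let $P$ be a library with profile $h$, and let $k>1$. There is a library $P^{[k]}$ with profile $\min\{h(A),k\}$, supported on at most $2^{kF+1}$ realizations for large $F$, such that the following holds for all $n$ and $M$. If $(R_{\mathbf d})$ is achievable with memory $M$ for one of $P$ and $P^{[k]}$, then*
$$R'_{\mathbf d}=\begin{cases}R_{\mathbf d},&R_{\mathbf d}+M<k,\\ n,&\text{otherwise}\end{cases}\tag{1}$$
*is achievable with memory $M$ for the other.*

*Proof:* See Appendix A. ∎

The vector in (1) satisfies
$$\min\{R'_{\mathbf d},[k-M]^+\}\le R_{\mathbf d}.\tag{2}$$
Our hard library is $G_k=P_0^{[k]}$, whose profile is $\min\{|A|,k\}$.

**Corollary 1.** *For uniform demands, $M\le k$ and every integer $1\le\ell\le\min\{n,m\}$,*
$$R_{G_k}(M)\ge\min\{\ell,k-M\}-\frac{\ell(\ell-1)}{2m}-\frac{\ell M}{\lfloor m/\ell\rfloor}.$$

*Proof:* See Appendix B. ∎

The $\delta$-correlation of [1] is a promise that a certain joint entropy is small. Theorem 1 shows that such a promise is worthless unless the promised entropy fits into what a single receiver observes.

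**Corollary 2.** *Fix constraints $h(A)\le c(A)$, with $c(A)\ge1$, for any family of sets $A$. Then $\widehat R_P(M)\le R$ holds for all libraries meeting these constraints if and only if it holds for all libraries meeting just the constraints with $c(A)\le R+M$.*

*Proof:* The "if" direction is immediate. For the other, the library of $m$ identical files meets all the constraints, so $R+M\ge1$. Choose $k>R+M$ no larger than any discarded $c(A)$. If $P$ meets the retained constraints, then $P^{[k]}$ meets all of them. The constant vector $R$ is thus achievable for $P^{[k]}$, and by Theorem 1 for $P$. ∎

## IV. Library Compressed Caching Schemes

### A. Fractional Caching

We recall the scheme of [3] in deterministic form. Given $m$ strings of equal length and $p\in[0,1]$, divide the positions into intervals $C_T$, one for each set $T$ of receivers. Up to rounding, $C_T$ holds a fraction $p^{|T|}(1-p)^{n-|T|}$ of the positions. Receiver $u$ stores all strings on the intervals with $u\in T$, which make up a fraction $p$.

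For each nonempty $T$, the sender transmits the XOR over $u\in T$ of string $d_u$ restricted to $C_{T\setminus\{u\}}$. Every member of $T$ knows all terms except its own. This serves any demand without error, whatever the strings contain. The load, relative to the string length, is
$$\beta(p)=\sum_{j=1}^n(1-p)^j\le\min\{n,\ 1/p-1\}.\tag{3}$$

Suppose that a library with $h(\mathcal F)=k$ is memoryless, or jointly stationary and ergodic, over symbols of a fixed size. Each interval can then be stored with $k+o(1)$ bits per position, so
$$\widehat R_P(M)\le\beta(M/k)\le(k-M)/M,\qquad 0<M\le k.\tag{4}$$
This observation is essentially known [5], [8].

**Example 1.** Let $k\le m$ be an integer and let $2^a\ge m$. On each group of $a$ positions, let the files be the values at $m$ distinct points of a fresh uniform polynomial of degree less than $k$ over $\mathbb F_{2^a}$. This Reed–Solomon library $L_k$ has profile $\min\{|A|,k\}$, like $G_k$, and satisfies (4).

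### B. Delivery for a Library of Known Entropy

The first lemma lets the sender deliver the entire library on some demands while keeping a given scheme for the others. It uses Witsenhausen's coloring argument [14].

**Lemma 1.** *If $h(\mathcal F)\le k$ and $(R_{\mathbf d})\in\mathcal R_P(M)$, then $(\min\{R_{\mathbf d},[k-M]^+\})\in\mathcal R_P(M)$.*

*Proof:* Take a set $\Omega$ of at most $2^{kF+o(F)}$ realizations with probability tending to one. Pad the caches so that $\mu\ge MF$, and put $s=\lceil|\Omega|2^{-\mu}\rceil$.

For each receiver $u$, split every class $\{w\in\Omega:Z_u(w)=z\}$ into cells of size $s$ and at most one smaller cell. There are at most $2^{\mu+1}$ cells in total. Receiver $u$ stores the index of its cell, which determines $Z_u$, so the original delivery still works.

Join two elements of $\Omega$ if they share a cell for some receiver. This graph has degree at most $n(s-1)$, so it has a proper coloring with $ns$ colors. The color identifies the realization to every receiver. Sending it costs at most $[k-M]^+F+o(F)$ bits. For each demand, use the cheaper delivery. ∎

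The second lemma is a standard covering argument (compare [15]).

**Lemma 2.** *Fix $\mathcal D$ and $\alpha>0$. Suppose that for infinitely many $F$ there are decoders for $\mathcal D$ with $\mu\le MF+o(F)$, $\lambda_{\mathbf d}\le R_{\mathbf d}F+o(F)$ and $P_0(\mathcal S(\rho))\ge\alpha$. Then rates $R_{\mathbf d}$ on $\mathcal D$ and $n$ elsewhere are achievable with memory $M$ and with no error on any realization.*

*Proof:* Choose $t=\lceil mF/\alpha\rceil$ independent uniform translates of $\mathcal S(\rho)$. The expected number of uncovered points is at most $2^{mF}e^{-\alpha t}<1$, so some choice covers $(\mathbb F_2^F)^m$.

The sender shifts the realization into $\mathcal S(\rho)$ and records the index of the shift in every cache, using $O(\log F)$ bits. The receivers decode and undo the shift. To cover all file sizes, cut the files into blocks of an admissible size that grows slowly with $F$, and send the $o(F)$ leftover requested bits uncoded. ∎

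**Theorem 2.** *For $k>1$ and all $n$, $M$ and $\mathbf q$,*
$$\max_{P:\,h(\mathcal F)\le k}R_P(M)=\inf_{\mathcal R_{P_0}(M)}\mathbb E\min\{R_{\mathbf d},[k-M]^+\},\tag{5}$$
$$\max_{P:\,h(\mathcal F)\le k}\widehat R_P(M)=\min\{\widehat R_{P_0}(M),[k-M]^+\}.\tag{6}$$
*The library $G_k$ attains both maxima. If $k$ is an integer, $n\ge k$ and $m\ge k^2$, then $\widehat R_{G_k}(M)=k-M$ for $0\le M\le k$.*

*Proof:* By Lemma 2, every vector in $\mathcal R_{P_0}(M)$ is achievable for every library. Lemma 1 then gives "$\le$" in (5) and (6). Theorem 1 and (2) give "$\ge$" for $G_k$.

For the last claim, the cut-set bound of [2] states that $\widehat R_{P_0}(M)\ge\ell-\ell M/\lfloor m/\ell\rfloor$ for $\ell\le\min\{n,m\}$. With $\ell=k$, this is at least $k-M$. ∎

Thus, for $M<m$ and $k>1$, the bound $h(\mathcal F)\le k$ guarantees a smaller peak rate than for independent files exactly when
$$k<M+\widehat R_{P_0}(M).$$

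**Example 2.** Let $M=\sqrt m$ and $k=2\sqrt m<m$. By (3), $\widehat R_{P_0}(M)<\sqrt m$. The library $G_k$ compresses from $m$ files to $2\sqrt m$, yet its optimal peak rate at this memory equals that of $m$ independent files.

### C. Jointly Compressed I-Files

The next scheme uses the full entropy profile. It differs from Comp-CACM in that all I-files together serve as the reference for each P-file. Its parameters are a set $I\subseteq\mathcal F$ and a threshold $r\ge0$, and it uses memory $3M$.

- *Step 1:* Compress $W_I$ jointly to $h(I)F+o(F)$ bits. Each receiver caches the first $2MF$ bits, or all of them if there are fewer. The rest are broadcast.
- *Step 2:* Compress every other file, given $W_I$, to $h(f|I)F+o(F)$ bits.
- *Step 3:* Send a P-file with $h(f|I)>r$ directly whenever it is requested.
- *Step 4:* Pad the remaining P-files to $rF+o(F)$ bits and serve them as in Sec. IV-A with memory $M$.

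Information stability makes the errors in Steps 1 and 2 vanish. Put
$$\Delta(I,r)=n\sum_{f:\,h(f|I)>r}q_f\,h(f|I).$$
By (3), every library $P'$ with profile $h$ satisfies
$$R_{P'}(3M)\le[h(I)-2M]^++\Delta(I,r)+\min\{nr,\ mr^2/M\},\tag{7}$$
where the last term is read as $nr$ when $M=0$.

### D. Rate Upper Bound

Any scheme for any library with profile $h$ yields suitable parameters.

**Lemma 3.** *Suppose that average rate $R$ is achievable with memory $M$ for a library with profile $h$. For each $\ell\in\{1,\dots,n\}$ there are $I$, $r$ and $S\ge0$ with*
$$h(I)\le2\ell M+S,\qquad r\le S/\ell,\qquad S+\Delta(I,r)\le4R.$$
*If $\ell=n$, one can take $r=0$.*

*Proof:* See Appendix C. ∎

**Theorem 3.**

*(a) If $P$ and $P'$ have the same entropy profile, then for all $n$, $M$ and $\mathbf q$, the scheme of Sec. IV-C gives*
$$R_{P'}(3M)\le22\min\{n,\sqrt m\}\,R_P(M).$$

*(b) Let $m\ge4$, $c\ge1$, $k=\lfloor\sqrt m\rfloor$ and $M=k/(2c)$. The libraries $G_k$ and $L_k$ have the same profile, and under uniform demands*
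$$R_{G_k}(cM)\ge\tfrac18\min\{n,\sqrt m\},\qquad R_{L_k}(M)\le2c-1.$$

*Proof:* (a) Let $R$ be an achievable average rate for $P$. By Lemma 3 and (7),
$$R_{P'}(3M)\le2(\ell-1)M+4R+\min\Big\{\frac{4nR}{\ell},\ \frac{16mR^2}{\ell^2M}\Big\},$$
and the last term can be omitted when $\ell=n$.

The choice $\ell=1$ gives at most $8nR$. If $nM\le\sqrt m\,R$, the choice $\ell=n$ gives at most $6\sqrt m\,R$. Otherwise take $\ell=\max\{1,\lceil\sqrt m\,R/M\rceil\}\le n$. Then $(\ell-1)M\le\sqrt m\,R\le\ell M$, and the bound is at most $(2+4+16)\sqrt m\,R$.

(b) The second inequality is (4). For the first, apply Corollary 1 at memory $k/2$ with $\ell=\min\{n,\lfloor k/2\rfloor\}$. Since $\lfloor m/\ell\rfloor\ge2k$, each subtracted term is at most $\ell/4$. The rate is therefore at least $\ell/2$, and $\lfloor k/2\rfloor\ge\sqrt m/4$. ∎

## V. Numerical Results and Discussions

We take $n=10$ and $m=100$, the network size used in [1], with uniform demands and $k=10$. In both $G_{10}$ and $L_{10}$, every set $A$ of files has entropy rate $\min\{|A|,10\}$.

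| $M$ | Peak rate of $G_{10}$ (Theorem 2) | Average rate of $G_{10}$ (Corollary 1) | Peak rate of $L_{10}$, by (4) |
|---|---|---|---|
| 2 | 8 | $\ge6.38$ | $\le3.58$ |
| 5 | 5 | $\ge3.65$ | $\le1$ |
| 8 | 2 | $\ge1.67$ | $\le0.25$ |

A lower bound that depends only on the entropy profile must also hold for $L_{10}$, so it cannot exceed the last column. This limits every argument based on information inequalities and the joint entropies of the files, including non-Shannon inequalities.

Memory sharing can also fail in this model. With one receiver and $M\le m$, (6) gives $\widehat R_{G_k}(M)=\min\{1-M/m,[k-M]^+\}$, which is not convex when $1<k<m$.

By (4), a memoryless or stationary ergodic library cannot replace $G_k$ in Theorem 3(b) when $\min\{n,\sqrt m\}$ is large. Such a library remains compressible after it is cut into intervals, and fractional caching uses exactly this property.

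## VI. Conclusion

For information-stable libraries with arbitrary joint distribution, small total entropy guarantees a peak-rate gain only when delivering the entire library is already cheaper than ignoring the correlation. Allowing a factor of three in memory, the full entropy profile determines the average rate within a factor of order $\min\{n,\sqrt m\}$, and this order is tight. We have not determined the corresponding factor within the class of memoryless libraries.

## Appendix A: Proof of Theorem 1

**Test sets.** Let $N=\lceil2^{kF}\rceil$. Let $\mathcal T_F$ consist of:

1. the sets $\{w:w_A\in B\}$ with $A\subseteq\mathcal F$ and $|B|\le N/F^5$;
2. the servable sets $\mathcal S(\rho)$ for every $n$ with $nm^n\le F$, every nonempty $\mathcal D$, and all decoders with $2^{\mu+\lambda_{\mathbf d}}\le N/F^5$ for $\mathbf d\in\mathcal D$.

A set of the first kind is specified by $O(N/F^4)$ bits. A set of the second kind is specified by at most $F$ tables, each with at most $N/F^5$ entries of $F$ bits, and by $O(F\log F)$ bits for $n$, $\mathcal D$ and the lengths. Hence $|\mathcal T_F|\le2^{N/F^2}$ for large $F$.

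**Sampling.** Draw $N$ realizations independently from $P$, and list them as the rows of a table with $m$ columns. By Hoeffding's inequality, the probability that the empirical frequency of some $E\in\mathcal T_F$ differs from $P(E)$ by more than $1/F$ is at most
$$2\cdot2^{N/F^2}e^{-2N/F^2}\to0.$$

The number of occurrences of a given value in a given column is binomial with mean $\nu=N2^{-F}$. This mean is exponentially large because $k>1$. By the Chernoff bound, all these counts are at most $t=\lceil(1+1/F)\nu\rceil$, except with probability at most $m2^Fe^{-\nu/(3F^2)}\to0$. Fix a table with both properties.

**Uniform marginals.** Extend each column until every value occurs exactly $t$ times. All columns now have length $t2^F=(1+o(1))N$. Let $P^{[k]}$ be the distribution of a uniformly chosen row, and use $P$ itself for the finitely many small $F$.

Each file is exactly uniform under $P^{[k]}$, and the support has the stated size. The added rows have total probability $o(1)$, so
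$$\max_{E\in\mathcal T_F}|P^{[k]}(E)-P(E)|\to0.\tag{8}$$

**Entropy profile.** Put $h'=\min\{h(A),k\}$. For large $F$, every set of at most $2^{(h'-\epsilon)F}$ values of $W_A$ defines a test set. By (8), condition (S2) holds for $P^{[k]}$ with $h'$.

If $h(A)<k$, the sets in (S1) for $P$ are test sets when $\epsilon$ is small, and (8) gives (S1) for $P^{[k]}$. If $h(A)\ge k$, the support bound gives (S1).

**Transfer of schemes.** Let $(R_{\mathbf d})$ be achievable for one of the two libraries, and let $\mathcal D=\{\mathbf d:R_{\mathbf d}+M<k\}$. There is nothing to prove if $\mathcal D$ is empty. Otherwise let $\rho$ be the scheme's decoders for $\mathcal D$.

For large $F$ we have $\mathcal S(\rho)\in\mathcal T_F$. Its probability tends to one under the first library, and by (8) also under the second. Keep the decoders and choose the encoders by search, as after Definition 3. Serve the demands outside $\mathcal D$ at rate $n$. This achieves (1). ∎

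## Appendix B: Proof of Corollary 1

By Theorem 1 and (2), it suffices to bound $\mathbb E\min\{R_{\mathbf d},k-M\}$ for $(R_{\mathbf d})\in\mathcal R_{P_0}(M)$.

Draw a uniform demand, and let $D$ be the number of distinct requests among its first $\ell$ entries. Counting equal pairs gives $\mathbb E(\ell-D)\le\ell(\ell-1)/(2m)$.

Put $b=\lfloor m/\ell\rfloor$. By relabeling the files, form $b$ versions of this demand in which the first $\ell$ receivers request pairwise disjoint sets of files. Apply one uniform permutation of $\mathcal F$ to all the versions, obtaining $\mathbf d^1,\dots,\mathbf d^b$. Each $\mathbf d^i$ is uniformly distributed.

For any $J\subseteq\{1,\dots,b\}$, the first $\ell$ caches and the codewords indexed by $J$ determine $|J|D$ independent files. Fano's inequality gives
$$|J|D\le\ell M+\sum_{i\in J}R_{\mathbf d^i}.$$
Taking $J=\{i:R_{\mathbf d^i}<D\}$ yields $\sum_i[D-R_{\mathbf d^i}]^+\le\ell M$. Finally,
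$$\min\{R_{\mathbf d^i},k-M\}\ge\min\{\ell,k-M\}-(\ell-D)-[D-R_{\mathbf d^i}]^+.$$
Average over $i$ and take expectations. ∎

## Appendix C: Proof of Lemma 3

Take schemes achieving $(R_{\mathbf d})$ with $\mathbb E R_{\mathbf d}=R$. Pass to a subsequence along which all joint entropies of the finitely many variables $W_f,Z_u,X_{\mathbf d}$, divided by $F$, converge. Denote the limits by $\bar H$. They satisfy the Shannon inequalities, together with
$$\bar H(Z_u)\le M,\qquad \bar H(X_{\mathbf d})\le R_{\mathbf d},\qquad \bar H(W_{d_u}|X_{\mathbf d},Z_u)=0.$$

For a uniformly random set $T$ of $\ell$ receivers, define
$$g(f|I)=\mathbb E_T\bar H(W_f|W_I,Z_T),\qquad z(I)=\mathbb E_T\bar H(Z_T|W_I).$$
Then $0\le z(I)\le\ell M$, and
$$z(I)-z(I\cup\{f\})=h(f|I)-g(f|I)\ge0.\tag{9}$$

**Selection procedure.** Draw a demand $\mathbf d$ and an independent uniform priority order of the receivers. Given a set of participating receivers, start from $I=\emptyset$ and do the following for $j=1,\dots,\ell$.

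1. While some file has $g(f|I)<h(f|I)/2$, add the lowest-numbered such file to $I$. Call the resulting set $I_j$.
2. Among the participants not yet selected, select one maximizing $h(d_u|I_j)$, breaking ties by priority. Call this maximum its *gain* $r_j$, and add $d_u$ to $I$. If no participant remains, put $r_j=0$.

Let $I$ be the final set, and put $S=\sum_jr_j$ and $r=r_\ell$. The gains are nonincreasing, so $r\le S/\ell$. By (9), an addition in step 1 raises $h(I)$ by at most twice the decrease in $z(I)$. Hence $h(I)\le2\ell M+S$.

**Expected gains.** Let $f_1,f_2,\dots$ be the requests of the selected receivers, in order. Let $T_0$ be a set of $\ell$ receivers containing those selected. For a permutation $\sigma$ of the receivers, let $\mathbf d^\sigma$ be the demand in which $\sigma(u)$ requests $d_u$. Since $I_j$ contains $f_1,\dots,f_{j-1}$,
$$R_{\mathbf d^\sigma}\ge\bar H(W_{f_1},W_{f_2},\dots|Z_{\sigma(T_0)})\ge\sum_j\bar H(W_{f_j}|W_{I_j},Z_{\sigma(T_0)}).$$
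Averaged over $\sigma$, the right side is $\sum_jg(f_j|I_j)$. This is at least $S/2$ by the stopping rule in step 1. Each $\mathbf d^\sigma$ has the same distribution as $\mathbf d$, so
$$\mathbb E S\le2R.\tag{10}$$

**Large P-files.** We use a leave-one-out argument of the kind in [16]. Run the procedure twice, with the same demand and priorities: a short run with participants $1,\dots,n-1$, and a long run with all $n$. Inequality (10) holds for both.

From now on, $I$, $r$ and $S$ refer to the short run. They are independent of $d_n$, and $r=0$ if $\ell=n$.

Suppose that $h(d_n|I)>r$. Then the long run selects receiver $n$. Otherwise the two runs would coincide, and the last round would give $h(d_n|I)\le h(d_n|I_\ell)\le r$. The runs agree until receiver $n$ is selected, so the set in use at that moment is contained in $I$. Its gain is therefore at least $h(d_n|I)$.

Give unselected receivers gain zero. By symmetry and (10), receiver $n$ has expected gain at most $2R/n$ in the long run. Thus
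$$\mathbb E\,\Delta(I,r)=n\,\mathbb E\big[h(d_n|I)\,\mathbf 1\{h(d_n|I)>r\}\big]\le2R.$$
Together with (10), this shows that some outcome of the short run has $S+\Delta(I,r)\le4R$. ∎

## Appendix D: Other Rate Criteria

We show that the average rate of $G_k$ equals (5) under both of the following criteria:

- fixed-length codewords, with zero error on the support;
- variable-length codewords whose length is averaged over demands and realizations, with vanishing error.

The criterion of [1], with its suprema taken over the support, lies between these two.

Achievability under the first criterion follows from Lemma 2 and the proof of Lemma 1, with $\Omega$ equal to the support.

For the converse under the second, let $J(\mathbf d,w)$ be the codeword length, and suppose that $\mathbb E J\le RF+o(F)$. Fix $\epsilon>0$. Consider the realizations $w$ that are decoded correctly for all demands and satisfy $\mathbb E_{\mathbf d}J(\mathbf d,w)\le(R+\epsilon)F$. By Markov's inequality, their probability is bounded away from zero.

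For each such $w$, round the numbers $\min\{J(\mathbf d,w)/F,k\}$ up to multiples of $\epsilon$. Only finitely many vectors can result. One of them, $(R_{\mathbf d})$, occurs with probability bounded away from zero for infinitely many $F$, and it satisfies $\mathbb E R_{\mathbf d}\le R+2\epsilon$.

For the demands with $R_{\mathbf d}+M<k$, the corresponding codewords can be written with a fixed length of $\lfloor R_{\mathbf d}F\rfloor+1$ bits. By (8), the servable set of the resulting decoders has $P_0$-probability bounded away from zero along these $F$. Lemma 2 places the vector (1) in $\mathcal R_{P_0}(M)$. By (2), the right side of (5) is at most $R+2\epsilon$. Let $\epsilon\to0$. ∎
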